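# Envelope Model for Function-on-Function Linear Regression with Arbitrary Bases and Few Points per Curve

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The asymptotic theory of the functional envelope linear model requires that both envelopes lie in the spans of the working bases, and that the coordinates of the curves be known exactly. We remove both requirements for the Gaussian model with finite-dimensional envelopes, using joint cumulants of the coordinates and the squared norms of the curves. Suppose the curves have bounded second-moment functions and are measured with error at independent uniform times, at least twice for each response. Then the coefficient matrix in any fixed bases has a root-$n$ asymptotically normal estimator, without any smoothness, once each predictor curve is measured $p_0+q_0$ times, where $p_0,q_0$ are explicit indices. This number is at most $2t$ for a $t$-dimensional predictor envelope, and at most $t+1$ under a rank condition on the bases. It is sharp in the minimax sense when the predictor basis has at least $p_0-q_0+1$ elements: with one measurement fewer, no estimator is uniformly consistent. Under the rank condition, and with enough response measurements, the two envelope dimensions and the remaining envelope parameters are also recovered.

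### KEYWORDS

Cumulant; Hankel matrix; Krylov subspace; Minimax lower bound; Order determination; Sparse functional data

## 1. Introduction

Envelopes simplify a regression by confining its coefficients to reducing subspaces of the covariance matrices. They were introduced for responses by Cook et al. (2010), for predictors by Cook et al. (2013), and for both at once by Cook and Zhang (2015). Su, Li, and Cook (2023), hereafter SLC, carried the last of these, the multivariate envelope linear model (MELM), over to Gaussian random functions. They called the result the functional envelope linear model (FELM).

The main result of SLC, their Theorems 4 and 5, is a one-to-one relation between a FELM and a MELM for the coordinates $(\tilde X,\tilde Y)$ of the curves in finite bases $b$ and $c$. Their asymptotic normality and order determination results, Theorems 6 and 7, rest on it. The relation needs their Assumption 1, which we call *containment*: the unknown envelopes must lie exactly in $\operatorname{span}(b)$ and $\operatorname{span}(c)$. The theory also treats the coordinates as known, and SLC leave the justification for sparsely observed curves open.

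In this article, we obtain a one-to-one relation, root-$n$ normality and consistent order determination without containment, from a fixed number of noisy points per curve. Without containment, the law of $(\tilde X,\tilde Y)$ does not even determine the coefficient matrix $\beta$. The missing information is carried by $\|X\|^2$ and $\|Y\|^2$. Each copy of $\|X\|^2$ inserted in a joint cumulant multiplies by the covariance operator of $X$, and each copy costs one measurement. A finite-dimensional envelope needs only finitely many multiplications. This gives an exact threshold on the number of measurements: at or above it the minimax rate for $\beta$ is at most $n^{-1/2}$, and below it the minimax error does not tend to zero. Theorems 3 and 5 give the precise conditions.

The closest later work is Wu et al. (2025), on predictor envelopes, which they allow to be infinite-dimensional. Their root-$n$ result requires the ranges of the regression operator and its adjoint to lie in the working spans; otherwise they obtain consistency without a rate. For sparse curves, Yao et al. (2005) and Zhou and Lockhart (2020) prove consistency of principal component and partial least squares regression, and Yan and Yao (2026) give nonparametric minimax rates. Root-$n$ rates are known for eigenvalues (Hall et al. 2006; Chang and Hu 2026). These results on sparse curves assume smoothness, which our root-$n$ results do not.

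Several ingredients are borrowed. The Krylov description of envelopes is used by Cook et al. (2013) and Zhang et al. (2018). Cumulants of Gaussian quadratic forms are classical (Mathai and Provost 1992). The Hankel factorization, and the sum of two indices as the number of blocks it needs, come from realization theory (Ho and Kalman 1966; Tether 1970). Kong and Valiant (2018) estimate Krylov moments by chaining different subjects, with a variance that grows with the dimension. Our lower bound is inspired by graphs that share all their small induced subgraphs (Spinoza and West 2019).

Our arguments need Gaussian curves and random observation times. We make no efficiency claim for the cumulant estimator, whose variance may be large when high orders are used, and we report no numerical study. Proofs are in the Appendix.

## 2. Functional Envelope Linear Model

Let $X$ and $\epsilon$ be independent, jointly measurable Gaussian processes in $L^2[0,1]$, with $E\epsilon=0$, and let

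$$Y=\alpha+BX+\epsilon, \tag{1}$$

where $B\neq0$ is a bounded operator. Both $\alpha$ and $EX$ are unknown. Write $\Sigma_X,\Sigma_\epsilon,\Sigma_Y$ for the covariance operators and $\Sigma_{YX}=B\Sigma_X$.

The predictor envelope $\mathcal T$ is the smallest reducing subspace of $\Sigma_X$ containing $\operatorname{ran}(B^*)$. The response envelope $\mathcal S$ is the smallest reducing subspace of $\Sigma_\epsilon$ containing $\operatorname{ran}(B)$. It is unchanged if $\Sigma_\epsilon$ is replaced by $\Sigma_Y$ (SLC, Theorem 2).

We assume throughout that the model is *eigen-sparse*, that is, $t=\dim\mathcal T$ and $s=\dim\mathcal S$ are finite. We also assume that $\Sigma_X$ is injective on $\mathcal T$, since otherwise $B$ is not identified.

A row of $k$ functions is identified with a linear map from $\mathbb R^k$ to $L^2[0,1]$. Let $\psi$ and $\chi$ be orthonormal bases of $\mathcal T$ and $\mathcal S$. Let $b=(b_1,\dots,b_k)$ and $c=(c_1,\dots,c_l)$ be **arbitrary** orthonormal sets. Put $\tilde X=b^*X$, $\tilde Y=c^*Y$, and

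$$\Delta=\psi^*\Sigma_X\psi,\quad \Omega=\chi^*\Sigma_\epsilon\chi,\quad \eta=\chi^*B\psi,\quad \Lambda=\eta\Delta\eta^\top+\Omega,$$

$$\Phi=b^*\psi,\quad \Gamma=c^*\chi,\quad \mu=c^*\alpha,\quad \beta=c^*Bb=\Gamma\eta\Phi^\top .$$

Containment means $\Phi^\top\Phi=I_t$ and $\Gamma^\top\Gamma=I_s$. In that case $\mu,\beta,\Gamma,\eta,\Phi,\Omega,\Delta$ are the MELM parameters of SLC.

Without containment the coordinates are not enough. Take $s=t=k=l=1$, $\chi=c$, $EX=0$ and $\Phi\ne0$. Tilting $\psi$ away from $b$, we may replace $(\Phi,\Delta,\eta)$ by $(a\Phi,\Delta/a^2,a\eta)$ for any $0<a<1$. This preserves the law of $(\tilde X,\tilde Y)$ but turns $\beta$ into $a^2\beta$.

## 3. From FELM to Cumulants

Let $\operatorname{cum}$ denote the joint cumulant, and write

$$\operatorname{cum}_j(\,\cdot\,)=\frac{1}{2^j j!}\operatorname{cum}(\,\cdot\,,\underbrace{\|X\|^2,\dots,\|X\|^2}_{j}).$$

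**Lemma 1.** Let $A,A'$ be real variables, jointly Gaussian with $X$. Put $a=\operatorname{cov}(X,A)$ and $a'=\operatorname{cov}(X,A')$. For $j\ge1$,

$$\operatorname{cum}_j(A,A')=\langle a,\Sigma_X^{j-1}a'\rangle,\qquad \operatorname{cum}_j(A)=\langle a,\Sigma_X^{j-1}EX\rangle .$$

For $j\geq0$ define, entrywise,

$$F_j=\operatorname{cum}_j(\tilde Y,\tilde X^\top),\quad H_j=\operatorname{cum}_{j+1}(\tilde Y,\tilde Y^\top),\quad G_j=\operatorname{cum}_{j+1}(\tilde Y),\quad K_j=(F_j,H_j).$$

For positive integers $p,q$, form the block Hankel matrix and block row

$$M=M_{p,q}=(K_{i+j+1})_{0\le i<p,\;0\le j<q},\qquad L=(K_0,\dots,K_{q-1}).$$

Let $F,H,G$ be the vertical stacks of $F_j,H_j,G_j$ over $0\le j<p$.

We next define the indices that tell how large $p$ and $q$ must be. Put $N=\Gamma\eta\Delta$, $W=(\Phi^\top,N^\top)$, and

$$O_p=(N^\top,\Delta N^\top,\dots,\Delta^{p-1}N^\top)^\top,\qquad R_q=(W,\Delta W,\dots,\Delta^{q-1}W).$$

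Let $\mathcal V$ be the smallest $\Delta$-invariant subspace of $\mathbb R^t$ containing $\operatorname{ran}(N^\top)$. Let $r$ be its dimension and $P_{\mathcal V}$ the projection onto it. Define

$$p_0=\min\{p\ge1:\operatorname{ran}(O_p^\top)=\mathcal V\},\qquad q_0=\min\{q\ge1:\operatorname{ran}(P_{\mathcal V}R_q)=\mathcal V\}.$$

**Theorem 1.** For any $b$ and $c$, the following hold.

(i) $F_j=N\Delta^j\Phi^\top$, $H_j=N\Delta^jN^\top$ and $G_j=N\Delta^j\psi^*EX$.

(ii) $q_0\le p_0\le t$. If $\operatorname{rank}\Phi=t$, then $q_0=1$. If $\operatorname{rank}\Gamma=s$, then $r=t$ and $p_0\le t-\operatorname{rank}(B)+1$.

(iii) $\operatorname{rank}M_{p,q}\le r$, with equality if and only if $p\ge p_0$ and $q\ge q_0$. In that case

$$\beta=LM^\dagger F,\qquad \mu=E\tilde Y-LM^\dagger G, \tag{2}$$

where $\dagger$ is the Moore–Penrose inverse.

Formula (2) has no truncation error, however poorly the bases approximate the envelopes.

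## 4. From Cumulants to FELM

To recover all the envelope parameters, we replace containment by a rank condition.

**Assumption 1.** $\operatorname{rank}\Phi=t$ and $\operatorname{rank}\Gamma=s$.

This says that no nonzero member of an envelope is orthogonal to the whole working basis. For any given model it holds for all sufficiently long initial segments of any complete orthonormal systems, because then $\Phi^\top\Phi\to I_t$ and $\Gamma^\top\Gamma\to I_s$.

A prime on $F$, $H$ or a matrix built from them indicates that $(X,b)$ and $(Y,c)$ are exchanged and that $p'$ blocks are used. Let $p_0'\le s$ be the least $p'$ with $\sum_{j<p'}\Sigma_Y^j\operatorname{ran}(B)=\mathcal S$. Let $F_+$ be the stack of $F_1,\dots,F_p$, and put

$$D=F^\dagger F_+,\qquad U=(F^\dagger H,\;DF^\dagger H,\;\dots,\;D^{p-1}F^\dagger H).$$

Finally, let $\mathcal C=\Sigma_{YX}b$, and let $\mathcal F$ map $f\in L^2[0,1]$ to the stack of $\operatorname{cum}_j(\tilde Y,\langle f,X\rangle)$ over $0\le j<p$.

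**Theorem 2.** Suppose Assumption 1 holds, $p\ge p_0$ and $p'\ge p_0'$. Then $t=\operatorname{rank}F$, $s=\operatorname{rank}F'$, and

$$\begin{aligned}\Phi\Phi^\top&=F^\top U^\dagger, & \Phi\Delta\Phi^\top&=F^\top U^\dagger D,\\ \Gamma\Gamma^\top&=F'^\top U'^\dagger, & \Gamma\Omega\Gamma^\top&=F'^\top U'^\dagger D'-\beta F^\dagger H.\end{aligned} \tag{3}$$

The cumulants $(F_j,H_j)_{j\le p}$ and $(F'_j,H'_j)_{j\le p'}$ are in one-to-one relation with $(\Gamma,\eta,\Phi,\Omega,\Delta)$, up to the choice of $\psi$ and $\chi$. Furthermore,

$$B=\mathcal C\,F_+^\dagger\,\mathcal F,\qquad \mathcal T=\operatorname{ran}(\mathcal F^*). \tag{4}$$

## 5. Direct Estimation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. For fixed $m$ and $m'$, we observe only the times $u_{ia},v_{ia}$ and the values

$$x_{ia}=X_i(u_{ia})+\delta_{ia}\quad(a\le m),\qquad y_{ia}=Y_i(v_{ia})+\delta'_{ia}\quad(a\le m').$$

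**Assumption 2.** We have $m'\ge2$. The pairs $(u_{ia},\delta_{ia})$ are iid, as are the pairs $(v_{ia},\delta'_{ia})$. The two families are independent of each other and of the curves. The times are uniform on $[0,1]$, and $E(\delta\mid u)=E(\delta'\mid v)=0$. The functions $u\mapsto EX(u)^2$, $v\mapsto EY(v)^2$, $E(\delta^4\mid u)$ and $E(\delta'^4\mid v)$ are bounded by a constant $\kappa$.

The error laws are unknown and may vary with time. Drop the subject index. For unit functions $f,g,g'$ and $j+1\le m$, consider the three lists

$$\begin{gathered}\big(y_1g(v_1),\,x_1f(u_1),\,x_2^2,\dots,x_{j+1}^2\big),\\ \big(y_1g(v_1),\,y_2g'(v_2),\,x_1^2,\dots,x_{j+1}^2\big),\qquad \big(y_1g(v_1),\,x_1^2,\dots,x_{j+1}^2\big).\end{gathered} \tag{5}$$

**Lemma 2.** Under Assumption 2, the joint cumulant of each list is unchanged when its entries $y_ag(v_a)$, $x_af(u_a)$, $x_a^2$ are replaced by $\langle g,Y\rangle$, $\langle f,X\rangle$, $\|X\|^2$, and likewise for $g'$. The product of any sublist has second moment bounded by a constant depending only on $\kappa$ and $j$.

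Thus $F_j,H_j,G_j$, for $j<m$, are normalized cumulants of the raw measurements. A cumulant is a polynomial in the expected products of sublists. Let $S_i$ collect the products that are needed for subject $i$, each averaged over all relabelings of the $m$ predictor points and the $m'$ response points. We estimate the cumulants and $E\tilde Y$ by substituting the sample mean $\bar S$ for $ES$.

We then estimate (2) and (3) by substitution, with one convention: **singular values not exceeding $n^{-1/4}$ are set to zero before a rank or a Moore–Penrose inverse is computed.** No smoothing or iteration is involved.

For $\gamma>0$, let $\mathcal P_{p,q}(\kappa,\gamma)$ be the class of models that satisfy Assumption 2, have $p_0\le p$ and $q_0\le q$, and have every nonzero singular value of $M_{p,q}$ at least $\gamma$. The class imposes no smoothness, no eigenvalue decay rate, and no gap between eigenvalues inside and outside the envelopes. Write $\vartheta=(\mu^\top,\operatorname{vec}(\beta)^\top)^\top$.

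**Theorem 3.** Suppose Assumption 2 holds, $p\ge p_0$, $q\ge q_0$ and $m\ge p+q$. For any $b$ and $c$:

(i) There is a function $h$, smooth near $ES$, with $\vartheta=h(ES)$ and $P\{\hat\vartheta=h(\bar S)\}\to1$. Consequently,

$$\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{d}N(0,V),\qquad V=\dot h(ES)\operatorname{var}(S)\,\dot h(ES)^\top,$$

where $\dot h$ is the Jacobian. The plug-in estimator $\hat V$ is consistent.

(ii) The rate is uniform:

$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{p,q}(\kappa,\gamma)}P\big(\sqrt n\,\|\hat\vartheta-\vartheta\|>C\big)=0 .$$

By Theorem 1(ii), $2t$ points per predictor curve always suffice. Under Assumption 1, $t-\operatorname{rank}(B)+2$ points suffice. In particular, two points suffice when $B$ has rank $t$.

The whole operator can be estimated from (4). Let $f_1,f_2,\dots$ be any orthonormal basis, and let $\Pi_\nu$ project onto its first $\nu$ members. The vectors $\mathcal Ff_i$ and $\mathcal C^*f_i$ consist of normalized cumulants of the first list in (5). Estimate them for $i\le\nu$, set the rest to zero, and put $\hat B=\hat{\mathcal C}\hat F_+^\dagger\hat{\mathcal F}$, with $p=m-1$.

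**Corollary 1.** Under Assumptions 1 and 2, if $m>p_0$ and $1\le\nu\le n$, then

$$\|\hat B-\Pi_\nu B\Pi_\nu\|_{\rm HS}=O_P\big(\sqrt{\nu/n}\big).$$

So $\hat B$ is consistent in Hilbert–Schmidt norm whenever $\nu\to\infty$ and $\nu/n\to0$. If $\|B-\Pi_\nu B\Pi_\nu\|_{\rm HS}=O(\nu^{-a})$, the choice $\nu\asymp n^{1/(2a+1)}$ gives the rate $n^{-a/(2a+1)}$.

## 6. Order Determination

Neither the indices nor the dimensions need be known. Let $\hat r$ be the largest estimated rank of $M_{p,m-p}$ over $1\le p<m$, and let $\hat p$ be the smallest $p$ attaining it.

Under Assumption 1 we may instead fix $p=m-1$, $q=1$ and $p'=m'-1$. With these choices, let $\hat t$ and $\hat s$ be the estimated ranks of $F$ and $F'$. Let $\theta$ collect $\vartheta$ and the entries of the four matrices in (3), and let $\hat\theta$ be its estimator.

**Theorem 4.** Suppose Assumption 2 holds.

(i) If $m\ge p_0+q_0$, then $P(\hat p=p_0,\ \hat r=r)\to1$, and Theorem 3(i) holds for the estimator using $(\hat p,m-\hat p)$.

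(ii) If Assumption 1 holds, $m>p_0$ and $m'>p_0'$, then $P\{(\hat s,\hat t)=(s,t)\}\to1$, and $\sqrt n(\hat\theta-\theta)$ has a centered normal limit.

Part (ii) also makes containment checkable. The quantity

$$\ell=s+t-\operatorname{tr}(\Phi\Phi^\top)-\operatorname{tr}(\Gamma\Gamma^\top)=\|(I-bb^*)\psi\|_{\rm HS}^2+\|(I-cc^*)\chi\|_{\rm HS}^2$$

vanishes exactly under containment, and $\hat\ell-\ell=O_P(n^{-1/2})$. If exact coordinates are also available, one may use the likelihood estimator of SLC when $\hat\ell\le n^{-1/4}$, and ours otherwise. At each fixed model, this rule has the limit law of their Theorem 6 when their assumptions hold, and remains root-$n$ normal when containment fails.

## 7. Confidence Intervals

For $g\in\operatorname{span}(c)$ and $x\in\operatorname{span}(b)$, the mean response satisfies

$$\langle g,\alpha+Bx\rangle=(c^*g)^\top(\mu+\beta b^*x)=w^\top\vartheta$$

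for a known vector $w$. Under the conditions of Theorem 3, if $w^\top Vw>0$, the interval

$$w^\top\hat\vartheta\pm z_{1-a/2}\,(w^\top\hat Vw/n)^{1/2}$$

has asymptotic coverage $1-a$, where $z_{1-a/2}$ is the standard normal quantile. The bases are arbitrary, so when $m\ge2t$ this applies to any prespecified $g,x\in L^2[0,1]$. An example is the average of the mean response over a time window.

## 8. The Number of Points Is Sharp

**Theorem 5.** Let $1\le q\le p$, and let $b,c$ be any orthonormal sets with $k\ge p-q+1$. There are positive constants $\kappa_0,\gamma_0,a_0$, depending only on $p,q,b,c$, with the following property. If $m\le p+q-1$, $\kappa\ge\kappa_0$ and $\gamma\le\gamma_0$, then for every $n$,

$$\inf_{\check\beta}\ \sup_{P\in\mathcal P_{p,q}(\kappa,\gamma)}P\big(\|\check\beta-\beta\|\ge a_0\big)\ge\frac12,$$

where the infimum is over all estimators. The bound holds already over models with $s=1$, $t=p_0=p$, $q_0=q$ and no measurement error, even if the response curves are fully observed.

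Taking $q=p=t$ shows that $2t$ points cannot be reduced for arbitrary bases. For $q=1$ the models constructed satisfy Assumption 1, so $p_0+1$ points cannot be reduced under that assumption. The theorem concerns uniform performance. It does not rule out consistency with fewer points at a fixed model or under smoothness conditions.

## Appendix: Proofs

We use repeatedly that $(A_1A_2A_3)^\dagger=A_3^\dagger A_2^{-1}A_1^\dagger$ when $A_1$ has full column rank, $A_2$ is invertible and $A_3$ has full row rank.

### A.1. Proof of Lemma 1

Let $\tau_i$ be the eigenvalues of $\Sigma_X$, and let $2|\lambda|\|\Sigma_X\|<1$. The Karhunen–Loève expansion gives

$$\log Ee^{\lambda\|X\|^2}=\rho(\lambda)+\lambda\langle EX,(I-2\lambda\Sigma_X)^{-1}EX\rangle,$$

where $\rho(\lambda)=-\frac12\sum_i\log(1-2\lambda\tau_i)$. Under the measure with density $e^A/Ee^A$, the process $X$ is Gaussian with mean $EX+a$ and covariance $\Sigma_X$. Hence

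$$\log Ee^{A+\lambda\|X\|^2}=EA+\tfrac12\operatorname{var}A+\rho(\lambda)+\lambda\langle EX+a,(I-2\lambda\Sigma_X)^{-1}(EX+a)\rangle .$$

Replace $A$ by $xA+yA'$. The coefficients of $xy$ and of $x$ are, respectively,

$$\operatorname{cov}(A,A')+\sum_{j\ge1}(2\lambda)^j\langle a,\Sigma_X^{j-1}a'\rangle,\qquad EA+\sum_{j\ge1}(2\lambda)^j\langle a,\Sigma_X^{j-1}EX\rangle .$$

Differentiate $j$ times at $\lambda=0$. ∎

### A.2. Proof of Theorem 1

(i) We have $\operatorname{cov}(X,\langle g,Y\rangle)=\Sigma_{YX}^*g$ and $\operatorname{cov}(X,\langle f,X\rangle)=\Sigma_Xf$. By Lemma 1, and directly for $j=0$,

$$\operatorname{cum}_j(\langle g,Y\rangle,\langle f,X\rangle)=\langle g,\Sigma_{YX}\Sigma_X^jf\rangle. \tag{6}$$

In the same way, $H_j=c^*\Sigma_{YX}\Sigma_X^j\Sigma_{YX}^*c$ and $G_j=c^*\Sigma_{YX}\Sigma_X^jEX$. Since $B=\chi\eta\psi^*$ and $\psi^*\Sigma_X=\Delta\psi^*$, we have $c^*\Sigma_{YX}\Sigma_X^j=N\Delta^j\psi^*$. This gives (i).

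(ii) The Cayley–Hamilton theorem gives $p_0\le t$. The columns of $O_q^\top$ are among those of $R_q$, so $q_0\le p_0$. If $\operatorname{rank}\Phi=t$, then $W$ is onto and $q_0=1$.

If $\operatorname{rank}\Gamma=s$, then $\operatorname{ran}(N^\top)=\Delta\operatorname{ran}(\eta^\top)$. The space $\mathcal V$ is also $\Delta^{-1}$-invariant, so it contains $\operatorname{ran}(\eta^\top)$. Thus $\psi\mathcal V$ reduces $\Sigma_X$ and contains $\operatorname{ran}(B^*)$, and minimality of $\mathcal T$ gives $r=t$. The rank of $O_p$ starts at $\operatorname{rank}(B)$ and increases strictly until it reaches $t$. This bounds $p_0$.

(iii) If $r=0$, then $N=0$, $\Gamma\eta=0$, and the claims are immediate. Otherwise let $Q$ be an orthonormal basis matrix of $\mathcal V$. The projection $P_{\mathcal V}=QQ^\top$ commutes with $\Delta$, and $O_p=O_pP_{\mathcal V}$. By (i),

$$M=O_p\Delta R_q=(O_pQ)(Q^\top\Delta Q)(Q^\top R_q).$$

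The middle factor is an invertible $r\times r$ matrix. So the rank is at most $r$, and it equals $r$ exactly when both outer factors have rank $r$. That is the condition $p\ge p_0$, $q\ge q_0$.

In that case, since $L=NR_q=NQ(Q^\top R_q)$,

$$LM^\dagger O_p=NQ(Q^\top\Delta Q)^{-1}Q^\top=N\Delta^{-1}=\Gamma\eta .$$

Now (2) follows from $F=O_p\Phi^\top$, $G=O_p\psi^*EX$ and $E\tilde Y=\mu+\Gamma\eta\psi^*EX$. ∎

### A.3. Proof of Theorem 2

By Theorem 1, $O=O_p$ has full column rank $t$, and

$$F=O\Phi^\top,\qquad F_+=O\Delta\Phi^\top,\qquad H=ON^\top.$$

Hence $\operatorname{rank}F=t$, $D=(\Phi^\top)^\dagger\Delta\Phi^\top$ and $D^jF^\dagger H=(\Phi^\top)^\dagger\Delta^jN^\top$. It follows that $U=(\Phi^\top)^\dagger O^\top$ and $U^\dagger=(O^\top)^\dagger\Phi^\top$. This gives the first line of (3).

Apply Lemma 1 to $Y$ in place of $X$, using $\chi^*\Sigma_Y=\Lambda\chi^*$. With $N'=\Phi\Delta\eta^\top$, we get

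$$F_j'=N'\Lambda^j\Gamma^\top,\qquad H_j'=N'\Lambda^jN'^\top.$$

Since $\operatorname{ran}(N'^\top)=\operatorname{ran}(\eta)$ and $p'\ge p_0'$, the stack of $N'\Lambda^j$ over $j<p'$ has full column rank $s$. The calculation above then gives $\operatorname{rank}F'=s$, $F'^\top U'^\dagger=\Gamma\Gamma^\top$ and $F'^\top U'^\dagger D'=\Gamma\Lambda\Gamma^\top$. Also $\beta F^\dagger H=\Gamma\eta\Delta\eta^\top\Gamma^\top$, which completes (3).

The listed cumulants determine $\beta$ by (2) with $q=1$, and hence determine the matrices in (3). The matrices $\Phi\Phi^\top$ and $\Gamma\Gamma^\top$ determine $\Phi$ and $\Gamma$ up to right orthogonal factors, which correspond to changes of $\psi$ and $\chi$. Given $\Phi$ and $\Gamma$, their left inverses recover $\Delta,\Omega,\eta$. Conversely, the displayed formulas express the cumulants through these parameters.

Finally, $\mathcal F=O\psi^*$ by (6), while $\mathcal C=\chi\eta\Delta\Phi^\top$ and $F_+^\dagger=(\Phi^\top)^\dagger\Delta^{-1}O^\dagger$. These give (4). ∎

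### A.4. Proof of Lemma 2

The entries of a list use distinct measurements, so they are independent given the curves. Their conditional second moments are bounded by expressions of the forms

$$\int f^2X^2+\kappa^{1/2},\qquad \int g^2Y^2+\kappa^{1/2},\qquad 8\int X^4+8\kappa .$$

Gaussianity gives $E|X(u)|^{2d}\le C_d\kappa^d$ for every $d\ge1$, and likewise for $Y$. By Minkowski's integral inequality, every moment of the three expressions is bounded in terms of $\kappa$ and its order. Hölder's inequality then bounds the second moment of each product.

The conditional means of the entries are $\langle f,X\rangle$, $\langle g,Y\rangle$ and $\|X\|^2+E\delta^2$. Replacing the entries by their conditional means preserves the expected product of every sublist, and hence the cumulant. A cumulant of order at least two is unaffected by the additive constant $E\delta^2$. ∎

### A.5. Proof of Theorem 3

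By Lemma 2, $S$ has finite variance, and the estimated matrices are polynomials in $\bar S$ that take their true values at $ES$. Thus $\hat M-M=O_P(n^{-1/2})$. By Weyl's inequality, exactly $r$ singular values of $\hat M$ exceed $n^{-1/4}$, with probability tending to one.

On that event the thresholded inverse is $g_r(\hat M)$, where $g_r(A)$ is the Moore–Penrose inverse of the best rank-$r$ approximation to $A$. Put $g_0=0$. For $r\ge1$, the map $g_r$ is smooth on the open set where the singular values satisfy $\sigma_r(A)>\sigma_{r+1}(A)$, missing singular values being read as zero. Indeed,

$$g_r(A)=\frac1{2\pi \mathrm i}\oint z^{-1}(zI-A^\top A)^{-1}A^\top\,dz,$$

where a locally fixed contour encloses the $r$ largest eigenvalues of $A^\top A$ and excludes zero and the others.

Composing these maps defines $h$, and $h(ES)=\vartheta$ by (2). The central limit theorem and the delta method give the limit law. The law of large numbers and continuity of $\dot h$ give consistency of $\hat V$.

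Over $\mathcal P_{p,q}(\kappa,\gamma)$, Lemma 2 bounds $E\|S\|^2$ uniformly. By Chebyshev's inequality, $\bar S-ES=O_P(n^{-1/2})$ uniformly, and the same holds for the estimated matrices. The matrix $M$ lies in one of finitely many compact sets $\{\|A\|\le C,\ \sigma_r(A)\ge\gamma,\ \sigma_{r+1}(A)=0\}$, or is zero. So the rank is estimated correctly with probability tending to one uniformly. The derivative of $g_r$ is bounded on a fixed neighborhood of the corresponding set, and (ii) follows. ∎

### A.6. Proof of Corollary 1

In the moment expansion of a cumulant involving $f_i$, each term has exactly one factor that depends on $f_i$. The term is therefore $e_i\pi$, where $e_i$ is an expected product and $\pi$ is a polynomial in moments free of $i$. Its estimation error is $(\hat e_i-e_i)\hat\pi+e_i(\hat\pi-\pi)$.

By Lemma 2, $|e_i|\le C$, $E(\hat e_i-e_i)^2\le C/n$ and $\hat\pi-\pi=O_P(n^{-1/2})$. Summing squares over $i\le\nu$ gives

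$$\|\hat{\mathcal F}-\mathcal F\Pi_\nu\|_{\rm HS}+\|\hat{\mathcal C}-\Pi_\nu\mathcal C\|_{\rm HS}=O_P\big(\sqrt{\nu/n}\big).$$

As in A.5, $\hat F_+^\dagger-F_+^\dagger=O_P(n^{-1/2})$. The result follows from (4) and $\nu\le n$. ∎

### A.7. Proof of Theorem 4

(i) As in A.5, the ranks of the finitely many matrices $M_{p,m-p}$ are all estimated correctly with probability tending to one. By Theorem 1(iii), their maximum is $r$, attained exactly for $p_0\le p\le m-q_0$. Hence the estimator coincides, with probability tending to one, with the one using $(p_0,m-p_0)$.

(ii) Both $m$ and $m'$ are at least two, so Lemma 2 also applies with $X$ and $Y$ exchanged. All the cumulants in Theorem 2 are therefore estimated by polynomials in one sample mean with finite variance. The claim about $(\hat s,\hat t)$ follows from Theorem 2 and Weyl's inequality.

Apply the argument of A.5 first to $\hat M,\hat F,\hat F'$. With probability tending to one, $\hat U$ and $\hat U'$ are then smooth functions of the sample mean, so their errors are $O_P(n^{-1/2})$. Apply the same argument to them, and use (2), (3) and the delta method. ∎

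### A.8. Proof of Theorem 5

Put $d=p-q+1$. We build two families of models, indexed by $\tau=\pm1$.

*Step 1: a signed graph.* For each $\omega\in\{\pm1\}^{2q-1}$, take a path with vertices $(\omega,1),\dots,(\omega,2p)$. Edge $i$ joins positions $i$ and $i+1$ and has weight $w_i$. The $2q-1$ central weights $w_d,\dots,w_{2p-d}$ are the entries of $\omega$, and all other weights equal 1.

Let $\Xi$ be $3I$ plus the weighted adjacency matrix of the disjoint union of these paths. Its eigenvalues lie in $[1,5]$, and it does not depend on $\tau$. For $i\le p$, *layer* $i$ consists of the $4^q$ vertices at positions $i$ and $2p+1-i$.

Call a path *active* if the product of the entries of $\omega$ is $\tau$. Let $z_i=z_i^\tau$ be the unit vector supported on the layer-$i$ vertices of active paths, with entries

$$z_i(\omega,i)=2^{1/2-q}\prod_{j<i}w_j,\qquad z_i(\omega,2p+1-i)=2^{1/2-q}\prod_{j\ge 2p+1-i}w_j .$$

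With $z_0=0$, these orthonormal vectors satisfy

$$\Xi z_i=z_{i-1}+3z_i+z_{i+1}\quad(i<p),\qquad \Xi z_p=z_{p-1}+(3+\tau)z_p .$$

The last identity uses $\prod_jw_j=\tau$ on active paths. So $\Xi$ acts on their span as the tridiagonal matrix $\Delta_\tau$ with off-diagonal entries 1 and diagonal $(3,\dots,3,3+\tau)$.

Let $(\xi,\zeta)$ be centered Gaussian with

$$\operatorname{var}\xi=\Xi,\qquad \operatorname{cov}(\xi,\zeta)=z_1^\tau,\qquad \operatorname{var}\zeta=2.$$

This is a valid covariance because $z_1^\top\Xi^{-1}z_1\le1$.

*Step 2: embedding in $[0,1]$.* The vectors $\int_Ib$, over dyadic intervals $I$ of a sufficiently fine level, span $\mathbb R^k$. Otherwise some nonzero combination of the $b_j$ would integrate to zero on every dyadic interval. Since $k\ge d$, we can choose disjoint intervals $A_1,\dots,A_p$ with $\int_{A_1}b,\dots,\int_{A_d}b$ linearly independent.

Lyapunov's theorem states that a finite nonatomic vector measure has convex range. Applying it repeatedly, for any integer $J\geq 1$ we can split $A_i$ into $4^qJ$ measurable cells with equal Lebesgue measure and equal integrals of $b$.

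An *allocation* assigns $J$ of these cells to each vertex of layer $i$, for every $i$. Let $\varphi_v$ be the indicator of the cells of vertex $v$, normalized to unit norm. Fix a bounded unit function $\chi$ with $\Gamma=c^*\chi\ne0$, and set

$$X=\sum_v\xi_v\varphi_v,\qquad Y=\zeta\chi .$$

This is model (1), with $B=\chi\big(\sum_v(\Xi^{-1}z_1)_v\varphi_v\big)^*$ and $s=1$. By the recurrence in Step 1, the predictor envelope has orthonormal basis $\psi_i=\sum_vz_i(v)\varphi_v$, $i\le p$. Writing $e_i$ for the coordinate vectors of $\mathbb R^p$, we have

$$\Delta=\Delta_\tau,\qquad \eta=e_1^\top\Delta_\tau^{-1},\qquad N=\Gamma e_1^\top.$$

*Step 3: the parameters.* Column $i$ of $\Phi$ equals

$$(4^q|A_i|)^{-1/2}\Big\{\sum_vz_i(v)\Big\}\int_{A_i}b .$$

For $i\le d$, the sum in braces is $2^{q-1/2}$. For $d<i\le p$, each entry of $z_i$ is proportional to a product over a nonempty proper subset of the entries of $\omega$, because edge $p$ is never included. Such a product sums to zero over active paths. So the first $d$ columns of $\Phi$ are independent, the others vanish, and $\Phi$ does not depend on $\tau$, $J$ or the allocation.

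Since $\Delta_\tau$ is tridiagonal with nonzero off-diagonal entries,

$$\operatorname{ran}(O_j^\top)=\operatorname{span}(e_1,\dots,e_j)\ \ (j\le p),\qquad \operatorname{ran}(R_j)=\operatorname{span}(e_1,\dots,e_{d+j-1})\ \ (j\le q).$$

Hence $p_0=p$ and $q_0=q$. The matrix $M_{p,q}$ depends only on $\tau$. Also $EX(u)^2\le3\cdot4^q/\min_i|A_i|$ and $EY(v)^2\le2\sup\chi^2$. All these models therefore lie in one class $\mathcal P_{p,q}(\kappa_0,\gamma_0)$.

Their coefficient matrices are $\beta_\tau=\Gamma e_1^\top\Delta_\tau^{-1}\Phi^\top$. Because $\Delta_+-\Delta_-=2e_pe_p^\top$,

$$e_1^\top(\Delta_-^{-1}-\Delta_+^{-1})e_1=2(\Delta_-^{-1})_{1p}(\Delta_+^{-1})_{p1}=\frac{2}{\det\Delta_-\det\Delta_+}\ne0 .$$

The form of $\Phi$ then gives $a_0:=\|\beta_+-\beta_-\|/2>0$.

*Step 4: a random allocation.* Draw the allocation uniformly at random. Each observation time in $\bigcup_iA_i$ falls in a cell of some vertex $v$, and the measurement is $\xi_v$ times a constant depending only on the layer. At other times the measurement is zero.

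Fix $n$ and let $J\to\infty$. With probability tending to one, no two of the $nm$ times share a cell. Given such times, their vertices are drawn without replacement from $J$ copies of each vertex of the relevant layer. These draws converge in total variation to independent uniform draws.

So the mixture law of the data, including the full response curves, converges in total variation to $\mathbb Q_\tau^{\otimes n}$. Here $\mathbb Q_\tau$ is the law of one subject when each time receives an independent uniform vertex from its layer.

*Step 5: $\mathbb Q_+=\mathbb Q_-$.* Condition on the times, and let $V_1,\dots,V_{m_0}$, with $m_0\le m$, be the vertices received. Given the vertices, $(\zeta,\xi_{V_1},\dots,\xi_{V_{m_0}})$ is centered Gaussian, with covariance determined by the array

$$\big\{\Xi(V_a,V_{a'}),\ z_1^\tau(V_a)\big\}_{a,a'\le m_0}.$$

This array takes finitely many values. It therefore suffices to show that every monomial in its entries has an expectation free of $\tau$.

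Join $a$ to $a'$ when $\Xi(V_a,V_{a'})$ occurs in the monomial. By independence, the expectation factors over the connected components, so we may assume that the indices occurring form one component. If there is no factor $z_1^\tau(V_a)$, then $\tau$ does not appear.

Otherwise the monomial vanishes unless all its vertices lie on a single active path and occupy consecutive positions that include an end. There are at most $m\le p+q-1=2p-d$ such positions. They therefore lie in $\{1,\dots,2p-d\}$ or in $\{d+1,\dots,2p\}$. In the first case, the factors $\Xi(V_a,V_{a'})$ do not involve the central weight $w_{2p-d}$. In the second, they do not involve $w_d$.

For each fixed tuple of positions, reverse that unused weight. This is a bijection from the paths active under $\tau=+1$ to those active under $\tau=-1$, and it preserves the value of the monomial. All vertex tuples in the prescribed layers are equally likely, so the two expectations agree.

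*Step 6: conclusion.* For any estimator, the events $\{\|\check\beta-\beta_+\|<a_0\}$ and $\{\|\check\beta-\beta_-\|<a_0\}$ are disjoint. By Steps 4 and 5, the total variation distance between the two mixture laws tends to zero as $J\to\infty$. The two mixture error probabilities thus sum to at least $1-o(1)$. Each is at most the supremum in the theorem, so that supremum is at least $1/2$. ∎
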